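# Sharp Thresholds for Matrix Completion via Singular Value Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meka, Jain and Dhillon observed that Singular Value Projection (SVP) completes a random rank-$k$ matrix once the sampling density passes a threshold, which they fitted as $p\approx1.28\,k\log n/n$. We ask what determines this threshold, and compute it for matrices of bounded rank, incoherence and condition number. With step size $\theta/p$, SVP has a sharp transition at $p=c^*\log n/n$, where $c^*$ is an explicit function of $\theta$ and the distribution of the singular vectors. Above the threshold SVP converges geometrically. Below it, for the step sizes originally proposed, one oversampled row or column makes the error exceed any fixed multiple of the signal within $O(\log\log n)$ iterations, and the error never comes back down. For random matrices with spherical factors, $c^*$ stays bounded as $k$ grows. In the worst case over $\mu$-incoherent matrices, SVP attains the information-theoretic threshold $\mu k\log n/n$, including its constant, exactly when $\theta\le2/e$.

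## 1 Introduction

We study the recovery of a rank-$k$ matrix $X^*\in\mathbb R^{n\times n}$ from its entries on a set $\Omega$, which contains each position independently with probability $p$. The SVP algorithm of Meka, Jain and Dhillon [14] is
$$X^0=0,\qquad Y^{t+1}=X^t-\eta\,\mathcal P_\Omega(X^t-X^*),\qquad X^{t+1}=\mathcal P_k(Y^{t+1}),\qquad \eta=\theta/p.\tag{SVP}$$
Here $\mathcal P_\Omega$ zeroes the entries outside $\Omega$, and $\mathcal P_k$ takes a best rank-$k$ approximation, with ties broken by a fixed rule.

Meka et al. proposed step sizes with $3/4\le\theta<1$ and conjectured exact recovery. Their Figure 1 fits the empirical threshold by $1.28\,k\log n/n$, which they compare with a coupon-collector bound. Ding and Chen [5] later proved convergence for positive semidefinite matrices with $\theta=1$ and $p\ge C\kappa^6\mu^4k^6\log n/n$, where $\kappa$ is the condition number. Other algorithms are now known to succeed at $p\ge C\mu k\log n/n$ for a large constant $C$ [7, 8, 17].

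These sufficient conditions do not explain the figure. Does SVP have a sharp threshold? What is the constant, and what goes wrong below it?

Throughout, $k,\mu,\kappa$ and $\theta\in(0,2)$ are fixed, $n\to\infty$, and $d=np$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Since SVP commutes with scaling, we write
$$X^*=U\Sigma V^T,\qquad U^TU=V^TV=nI,\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k),\qquad 1=\sigma_1\ge\dots\ge\sigma_k\ge1/\kappa .$$
We assume *$\mu$-incoherence*: the rows $u_i$ of $U$ and $v_j$ of $V$ have squared length at most $\mu k$. The entrywise condition of [14] implies this one.

View $\Omega$ as a bipartite graph whose vertices are the rows and columns. For a row $i$ and a column $j$ define
$$G_i=\frac1d\sum_{j\sim i}v_jv_j^T,\qquad G_j=\frac1d\sum_{i\sim j}u_iu_i^T,\qquad \rho(\Omega)=\max\Big\{|1-\theta|,\ \max_w\|I-\theta G_w\|\Big\},$$
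where $w$ ranges over all $2n$ vertices. If $V$ were known, the gradient step would multiply the error in row $i$ by $I-\theta G_i$. These $k\times k$ matrices decide the global behavior of SVP.

**Theorem 1.1.** *Fix $c_0,\gamma>0$ and let $d\ge c_0\log n$.*

*(a) If $\rho(\Omega)\le1-\gamma$ w.h.p., then w.h.p. $\|X^t-X^*\|_F\le(\rho(\Omega)+o(1))^t\|X^*\|_F$ for all $t\ge0$.*

*(b) If $\rho(\Omega)\ge1+\gamma$ w.h.p., then SVP diverges in the following sense. There is a constant $C$ such that, for every fixed $M$, w.h.p. $\|X^t-X^*\|_F\ge M\|X^*\|_F$ for all $t\ge C\log\log n$.*

Say that the sequence of matrices $X^*$ has *profile* $\nu$ if the empirical distributions of the $u_i$ and of the $v_j$, each after an orthogonal transformation that may depend on $n$, converge weakly to $\nu$. For $x>1$ put
$$I_\nu(x)=\min_{|\xi|=1}\ \max_{s\ge0}\Big\{sx-\int\big(e^{s(\xi\cdot v)^2}-1\big)\,d\nu(v)\Big\}.$$

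**Theorem 1.2 (Main).** *Let $X^*$ have a profile $\nu$ that gives no mass to proper subspaces. Let $p=c\log n/n$ with $c>0$ fixed, and put*
$$c^*=\max\{1,\ 1/I_\nu(2/\theta)\}.$$
*If $c>c^*$, then w.h.p. SVP converges geometrically to $X^*$. If $c<c^*$, then w.h.p. it does not converge to $X^*$. If $c<1/I_\nu(2/\theta)$, it diverges as in Theorem 1.1(b).*

**Corollary 1.3.** *Let $X^*=LR^T$, where the rows of $L,R\in\mathbb R^{n\times k}$ are independent and uniform on a sphere about the origin. Then $c^*$ is nondecreasing in $k$, with limit $\max\{1,1/I_\infty(2/\theta)\}$, where $I_\infty(x)=1+\frac x2-\frac32x^{1/3}$. In particular, $c^*=1$ for every $k$ if $\theta\le2/\sqrt{27}$.*

**Theorem 1.4.** *Let $h(x)=x\log x-x+1$ and $p=c\log n/n$. If $c>\mu k/\min\{1,h(2/\theta)\}$, then for every $\mu$-incoherent sequence $X^*$, SVP converges geometrically to $X^*$ w.h.p. If $c$ is below this value, it fails w.h.p. on some such sequence.*

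These results add to earlier work in three ways.

1. They locate the threshold of SVP exactly and prove divergence from the actual starting point $X^0=0$. Instability of the fixed point $X^*$ would not suffice, because a trajectory could leave and later return.
2. They identify the obstruction. For the step sizes of [14], the threshold is set by rows and columns with too many samples, and for spherical factors it does not scale with $k$.
3. Candès and Tao [4] showed that no method succeeds on all $\mu$-incoherent matrices when $c<\mu k$. Since $h(e)=1$, SVP reaches this limit if and only if $\theta\le2/e\approx0.736$.

Section 2 gives deterministic facts about SVP. Sections 3 and 4 prove the two parts of Theorem 1.1. Section 5 computes the thresholds, and Section 6 discusses step sizes and related work.

## 2 Singular Value Projection (SVP)

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $E=X-X^*$. A prime on an iterate marks the next iteration. The letter $C$ denotes constants depending only on fixed parameters.

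Let $q(Y)=\sigma_{k+1}(Y)/\sigma_k(Y)\le1$, with $q(Y)=0$ if $Y$ has rank at most $k$.

**Lemma 2.1.** *If $X=\mathcal P_k(Y)$ and $\tilde X=\mathcal P_k(\tilde Y)$, then*
$$\Big(1-\frac{q(Y)+q(\tilde Y)}2\Big)\|X-\tilde X\|_F^2\le\langle Y-\tilde Y,X-\tilde X\rangle .$$

*Proof.* If $q=q(Y)>0$, then $X$ is also a best rank-$k$ approximation of $X+(Y-X)/q$. Comparing it with $\tilde X$ gives $\langle Y-X,\tilde X-X\rangle\le\frac q2\|X-\tilde X\|_F^2$. This is trivial if $q=0$. Add the corresponding inequality for $\tilde Y$. ∎

The next lemma gives an energy that decreases for every step size. Put
$$W^t=\eta\mathcal P_\Omega(E^t),\qquad \mathcal E_t=\tfrac12\|X^{t+1}-X^t\|_F^2+\langle W^t,E^{t+1}\rangle,\qquad N_t=\|X^t\|_F/n .$$

**Lemma 2.2.** *The sequence $\mathcal E_t$ is nonincreasing, and $\|W^t\|\le(N_t+N_{t+1})n$. For $M>0$,*
$$\mathcal E_t\ge-Mn^2\ \Rightarrow\ N_{t+1}\le N_t+2k+\sqrt{2M},\qquad \mathcal E_t\le-Mn^2\ \Rightarrow\ N_{t+1}\ge\sqrt{2M}-k .$$

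*Proof.* The function $\mathcal E(X,Z)=\frac12\|X-Z\|_F^2+\eta\langle\mathcal P_\Omega(X-X^*),Z-X^*\rangle$ is symmetric. Also $\mathcal E(X^t,Z)-\frac12\|Z-Y^{t+1}\|_F^2$ does not depend on $Z$. Hence $\mathcal E_t=\mathcal E(X^t,X^{t+1})\le\mathcal E(X^t,X^{t-1})=\mathcal E_{t-1}$.

The bound on $W^t=X^t-Y^{t+1}$ follows from $\|Y^{t+1}\|=\|X^{t+1}\|$. Since $\langle Y^{t+1},X^{t+1}\rangle=\|X^{t+1}\|_F^2$, we have
$$\mathcal E_t=\tfrac{n^2}2(N_t^2-N_{t+1}^2)-\langle W^t,X^*\rangle,\qquad |\langle W^t,X^*\rangle|\le k(N_t+N_{t+1})n^2 .$$
The two hypotheses therefore give $(N_{t+1}-k)^2\le(N_t+k)^2+2M$ and $(N_{t+1}+k)^2\ge(N_t-k)^2+2M$, respectively. ∎

We now introduce coordinates. Call $X$ *$\epsilon$-close* if it has rank at most $k$ and $\|X-sX^*\|_F\le\epsilon n$ for some $s\in[1-|1-\theta|,2]$. For small $\epsilon$ define
$$\Lambda=U^TXV/n^2,\quad A=XV/n,\quad B=X^TU/n,\quad \hat U=A\Lambda^{-1},\quad \hat V=B\Lambda^{-T}.$$
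Then $\|\Lambda^{-1}\|\le C$, $X=A\hat V^T=\hat UB^T$ and $U^T\hat U=V^T\hat V=nI$. We also count $X=0$ as close, with $\hat U=U$ and $\hat V=V$. Denoting rows by lowercase letters, we attach two vectors to every vertex:
$$z_i=a_i-\Sigma u_i,\quad z_j=b_j-\Sigma v_j,\qquad \Delta_i=\hat u_i-u_i,\quad \Delta_j=\hat v_j-v_j .$$
For nonzero close matrices $X,\tilde X$, the definitions give
$$\sqrt n\,\|\Lambda-\tilde\Lambda\|+\|z-\tilde z\|_F+\|\Delta-\tilde\Delta\|_F\le \frac{C\|X-\tilde X\|_F}{\sqrt n},\qquad |\Delta_x|\le C(|z_x|+\|\Lambda-\Sigma\|).\tag1$$
Taking $\tilde X=sX^*$ shows that $\|\Delta\|_F\le C\epsilon\sqrt n$.

Let $R$ multiply entry $(i,j)$ by a weight $r_{ij}$. Put $Y=X-\theta R(E)$ and $X'=\mathcal P_k(Y)$, and suppose that $X,X'$ are $\epsilon$-close. The columns of $\hat V'$ span the row space of $X'$, so $(Y-X')\hat V'=0$. Row $i$ of this identity reads
$$\Gamma'a_i'=\Gamma a_i-\frac\theta n\sum_jr_{ij}E_{ij}\,\hat v_j',\qquad E_{ij}=z_i\cdot v_j+a_i\cdot\Delta_j,\tag2$$
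where $\Gamma=\hat V'^T\hat V/n$ and $\Gamma'=\hat V'^T\hat V'/n$ are $I+O(\epsilon)$. Columns satisfy the symmetric equation, which we also call (2).

## 3 Analysis Above the Threshold

Let $\omega_{ij}$ be the indicator of $(i,j)\in\Omega$. We use three standard facts, valid for $d\ge c_0\log n$. W.h.p. all degrees are at most $Cd$. W.h.p. the matrix $(\omega_{ij}-p)$ has norm at most $C\sqrt d$ [10, Theorem 5.2]. Finally, the matrix Chernoff inequality [15, Theorem 1.1] gives
$$\Pr[\lambda_{\max}(G_w)\ge x]\le ke^{-dh(x)/\mu k}\ \ (x>1),\qquad \Pr[\lambda_{\min}(G_w)\le x]\le ke^{-dh(x)/\mu k}\ \ (0<x<1).\tag3$$

Fix $\gamma_0>0$ with $\rho_0:=|1-\theta|+\theta\gamma_0<1$, and let $S=\{x:\|G_x-I\|>\gamma_0\}$ be the set of *atypical* vertices. Let $S_w$ be the same set computed after deleting the edges at $w$.

**Lemma 3.1.** *For some $c_1>0$, w.h.p. $|S|\le n^{1-c_1}$, and every vertex $w$ has at most $C$ neighbors in $S$ and satisfies $|S\triangle S_w|\le C$.*

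*Proof.* The first claim follows from (3) and Markov's inequality. One edge changes $G_x$ by $O(1/d)$. So it suffices to count the neighbors $x$ of $w$ that satisfy $\|G_x-I\|>\gamma_0/2$ after the edges at $w$ are deleted. These events are independent of each other and of the edges at $w$. By (3), some $w$ has $K$ such neighbors with probability at most $2n(de^{-\Omega(d)})^K$. This is $o(1)$ for a large constant $K$. ∎

We assume these events from now on. For a set $J$ of vertices, let $R_J$ have weights $r_{ij}=1$ if $i$ or $j$ is in $J$, and $r_{ij}=\omega_{ij}/p$ otherwise. SVP uses $R_\emptyset$. Put $G_i^J=\frac1n\sum_jr_{ij}v_jv_j^T$, similarly for columns, and $\rho_J=\max_x\|I-\theta G_x^J\|$.

For the sets $J$ in (4) below, Lemma 3.1 gives $G_x^J=G_x+o(1)$ off $J$, while $G^J_x=I$ on $J$. Thus
$$\rho_J\le\rho(\Omega)+o(1)\ \text{ for }J=\emptyset,\{w\},\qquad \rho_J\le\rho_0+o(1)\ \text{ for }J=S,\ S_w\cup\{w\}.\tag4$$
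The matrix $(r_{ij}-1)$ is a submatrix of $(\omega_{ij}/p-1)$ padded with zeros. So for vectors $f_i,g_j$ in any Euclidean space,
$$\Big|\sum_{ij}(r_{ij}-1)f_i\cdot g_j\Big|\le\frac{Cn}{\sqrt d}\Big(\sum_i|f_i|^2\Big)^{1/2}\Big(\sum_j|g_j|^2\Big)^{1/2}.\tag5$$

We first bound the effect of a gradient step on a difference of two matrices. Define
$$\delta=d^{-1/4},\qquad \ell(X)=\max_w\Big(\frac1d\sum_{x\sim w}|\Delta_x|^2\Big)^{1/2},\qquad \|D\|_+^2=\sum_{ij}(1+\omega_{ij}/p)D_{ij}^2 .$$

**Lemma 3.2.** *Let $D=X-\tilde X$ and $D'=X'-\tilde X'$ be differences of $2\delta$-close matrices. Suppose $\ell(X),\ell(\tilde X)\le\ell$ and $\ell(X'),\ell(\tilde X')\le\ell'$. Then $\|D\|_+\le C(1+\ell)\|D\|_F$, and for every $J$,*
$$|\langle D',D-\theta R_JD\rangle|\le\big(\rho_J+C(\delta+\ell+\ell'+\ell\ell')\big)\|D\|_F\|D'\|_F .$$

*Proof.* Write $\tilde U,\tilde V$ for the factors $\hat U,\hat V$ of $\tilde X$. Then $D=P\hat V^T+\tilde UQ^T$, where $P=A-\tilde A$ and $Q=(\hat V-\tilde V)\tilde\Lambda^T$. Put $D_0=PV^T+UQ^T$. Since $V^TQ=0$, we have $\|D_0\|_F^2=n(\|P\|_F^2+\|Q\|_F^2)$. Summing the $P$ terms by rows and the $Q$ terms by columns gives
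$$\|D_0\|_+\le C\|D_0\|_F,\qquad \|D-D_0\|_F\le C\delta\|D_0\|_F,\qquad \|D-D_0\|_+\le C(\delta+\ell)\|D_0\|_F .$$
This proves the first claim.

The bilinear form is bounded by $2\|\cdot\|_+\|\cdot\|_+$, so we may replace $D,D'$ by $D_0,D_0'$ within the stated error. The form then equals
$$n\sum_ip_i'^T(I-\theta G_i^J)p_i+n\sum_jq_j'^T(I-\theta G_j^J)q_j$$
plus two cross terms. The displayed part is at most $\rho_J\|D_0\|_F\|D_0'\|_F$ in absolute value. Because $V^TQ=0$, one cross term is $-\theta\sum_{ij}(r_{ij}-1)(p_i'\otimes u_i)\cdot(v_j\otimes q_j)$. By (5) it is $O(d^{-1/2})\|D_0\|_F\|D_0'\|_F$. The other is symmetric. ∎

The next lemma shows that every vertex follows its own linear recursion. For use in Section 4, we allow the atypical vertices to be repaired at a time $t_0$. Let $J_t=\emptyset$ for $t<t_0$ and $J_t=S$ for $t\ge t_0$. Put $s_t=1-(1-\theta)^t$.

**Lemma 3.3.** *Suppose that $t_0$ is a fixed integer, or that $t_0=\infty$ and $\rho(\Omega)\le1-\gamma$ w.h.p. Let $X^0=0$, $Y^{t+1}=X^t-\theta R_{J_t}E^t$ and $X^{t+1}=\mathcal P_k(Y^{t+1})$. Then w.h.p., uniformly over $t\le n+1$ and vertices $x$,*
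$$\|X^t-s_tX^*\|_F\le\delta n,\qquad \ell(X^t)=o(1),\qquad q(Y^{t+1})=o(1),\qquad |z_x^t|\le C,$$
$$z_x^{t+1}=(I-\theta G_x^{J_t})z_x^t+o(1).$$

*Proof.* For each vertex $w$ define a second run $X^{t,w}$. It uses the set $J_t^w=\{w\}$ before time $t_0$ and $J_t^w=S_w\cup\{w\}$ afterwards, so it is independent of the edges at $w$. Put
$$m_t=\max_x|z_x^t|,\qquad \tilde m_t=\max_w\|X^t-X^{t,w}\|_F/\sqrt n,$$
and let $\ell_t$ be the largest value of $\ell$ among all the runs at time $t$.

*Local averages.* If $X^{t,w}$ is $2\delta$-close, at most $nd^{-1/8}$ vertices have $|\Delta_x(X^{t,w})|>d^{-1/8}$. By independence and the binomial tail bound, more than $d/\sqrt{\log d}$ of them are adjacent to $w$ with probability at most $\exp(-\Omega(d\sqrt{\log d}))\le n^{-3}$. Exclude these events for all $w$ and all $t\le n+2$. Whenever all runs are $2\delta$-close, (1) then gives
$$\frac1d\sum_{x\sim w}|\Delta_x(X^{t,w})|^2\le Cd^{-1/4}+\frac{C(1+m_t+\tilde m_t)^2}{\sqrt{\log d}} .$$
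Again by (1), switching to another run changes the square root of the left side by at most $C\tilde m_t/\sqrt d$. Therefore
$$\ell_t\le o(1)\,(1+m_t+\tilde m_t).\tag6$$

*The induction.* If $t_0=\infty$, let $\varrho_t=1-\gamma$. Otherwise let $\varrho_t$ be a constant upper bound on $\rho(\Omega)$ for $t<t_0$, and $\varrho_t=\rho_0$ for $t\ge t_0$. Define bounded sequences by
$$K_0=\sqrt{\mu k},\quad K_{t+1}=\varrho_tK_t+1,\qquad \tilde K_0=0,\quad \tilde K_{t+1}=\varrho_t\tilde K_t+2C_*,$$
where $C_*$ is specified below and does not depend on $\tilde K$. We prove that $\|X^t-s_tX^*\|_F\le\delta n$, $m_t\le K_t$ and $\tilde m_t\le\tilde K_t$. This holds at $t=0$. Assume it at time $t$. Then every run is within $2\delta n$ of $s_tX^*$ and has factors with bounded rows, and $\ell_t=o(1)$ by (6).

First,
$$Y^{t+1}-s_{t+1}X^*=(1-\theta)(X^t-s_tX^*)-\theta(R_{J_t}E^t-E^t).$$
By (5), the last term has operator norm at most $Cn/\sqrt d=o(\delta n)$. Hence $q(Y^{t+1})=O(\delta)$. Differences have rank at most $2k$, so Lemma 2.1 with $\tilde Y=s_{t+1}X^*$ gives
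$$\|X^{t+1}-s_{t+1}X^*\|_F\le(|1-\theta|+o(1))\delta n\le\delta n.$$
The same argument applies to the other runs with $2\delta$.

Second, (2) and Cauchy–Schwarz give
$$|z_x^{t+1}-(I-\theta G_x^{J_t})z_x^t|\le C(\delta+\ell_t+\ell_{t+1}).\tag7$$

Third, with $D=X^t-X^{t,w}$,
$$Y^{t+1}-Y^{t+1,w}=(D-\theta R_{J_t^w}D)-\theta(R_{J_t}-R_{J^w_t})E^t .$$
The two sets of weights differ on $O(1)$ rows and columns, by at most $1+\omega_{ij}/p$ per entry. By Cauchy–Schwarz, the inner product of the last term with $D'=X^{t+1}-X^{t+1,w}$ is at most $C\sqrt n\max_{ij}|E^t_{ij}|\,\|D'\|_+$ in absolute value. The entries of $E^t$ are bounded in terms of $\sup_tK_t$. So Lemmas 2.1 and 3.2 and (4) give a constant $C_*$, independent of $\tilde K$, with
$$(1-o(1))\,\tilde m_{t+1}\le(\varrho_t+o(1)+C\ell_{t+1})\tilde K_t+C_*(1+\ell_{t+1}).\tag8$$

By (7) and (8), $m_{t+1}+\tilde m_{t+1}\le C(1+\ell_{t+1})$. Inserting this in (6) yields $\ell_{t+1}=o(1)$. Now (7) and (8) close the induction and give the stated recursion. ∎

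**Proof of Theorem 1.1(a).** Take $t_0=\infty$, so that the run in Lemma 3.3 is SVP. We have $Y^{t+1}-X^*=E^t-\theta R_\emptyset E^t$. For $t\le n$, Lemma 2.1 with $\tilde Y=X^*$ and Lemma 3.2 give
$$\|E^{t+1}\|_F\le(\rho(\Omega)+o(1))\|E^t\|_F .$$
For $t>n$ we continue by induction. The error $\|E^t\|_F$ is then exponentially small in $n$, so $\|E^{t+1}\|_F\le2\|Y^{t+1}-X^*\|_F\le2(1+\eta)\|E^t\|_F=o(1)$. By (1), both lemmas still apply with $q,\ell,\ell'=o(1)$, and they give the same contraction. ∎

## 4 Analysis Below the Threshold

We now assume that $\rho(\Omega)\ge1+\gamma$ w.h.p. Then w.h.p. some vertex is *unstable*, meaning that $\theta\lambda_{\max}(G_w)\ge2+\gamma$. By (3) this forces $d=\Theta(\log n)$. Put
$$\lambda_1=1+\gamma/8,\qquad T=\lceil\log d/\log\lambda_1\rceil,\qquad L=\lceil\log^2d\rceil .$$
By Lemma 2.2, it suffices to prove that $\mathcal E_{T+1}<-Mn^2$ w.h.p. for every fixed $M$.

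We follow one unstable row. If the energy is not very negative, the other atypical vertices cannot affect this row before time $T$. The row and its neighbors then obey a closed system, in which we find a contradiction.

### 4.1 An Isolated Unstable Row

**Lemma 4.1.** *After transposing if necessary, w.h.p. there is an unstable row $w$ such that:*

*(i) a top unit eigenvector $\xi$ of $G_w$ satisfies $|\xi\cdot\Sigma u_w|\ge\sigma_k/2$;*

*(ii) the ball of radius $r=\lceil\log^4d\rceil$ about $w$ is a tree and contains no vertex of $S\setminus\{w\}$.*

*Proof.* Having no unstable row and having no unstable column are decreasing events. By Harris's inequality, the product of their probabilities tends to zero. The matrices $G_i$ of the rows are i.i.d. So we may assume that a row is unstable with probability $\pi$, where $n\pi\to\infty$.

For a unit vector $\xi'$, the numbers $(\xi'\cdot u_i)^2$ have mean $1$ and are at most $\mu k$. At least a fraction $3/(4\mu k)$ of them are therefore at least $1/4$. Take $\xi'$ parallel to $\Sigma\xi$. It follows that the number of unstable rows satisfying (i) is a sum of independent indicators with mean $m\ge3n\pi/(4\mu k)$. W.h.p. it is at least $m/2$.

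Condition on the edges at a row $w$ of degree at most $Cd$. The expected number of paths of length at most $r+1$ from $w$ is at most $(Cd)^{r+1}=n^{o(1)}$. Given such a path, a further edge from its endpoint closes a cycle with the path or with the edges at $w$ with probability at most $(r+Cd)p$. The endpoint lies in $S$ with probability $n^{-\Omega(1)}$ by (3), since the conditioning fixes at most two of its edges. So (ii) fails with conditional probability $o(1)$. By Markov's inequality, w.h.p. only $o(m)$ of the rows counted above violate (ii). ∎

Let $\bar X^t$ be the run of Lemma 3.3 with a large constant $t_0$. Bars mark its coordinates, with $\bar v_j$ standing for its $\hat v_j$. It agrees with the SVP iterate $X^t$ for $t\le t_0$. We work on the events of Lemmas 3.3 and 4.1 and suppose, for a contradiction, that
$$\mathcal E_t\ge-Mn^2\quad\text{for all }t\le T+1.\tag9$$
From now on constants may depend on $M$. They depend on $t_0$ only when they multiply a quantity that tends to zero with $n$. We write $\zeta_t$ for a bound of the form $\rho_0^t+o(1)$, uniform in $t$. Lemma 3.3 gives
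$$\|\bar\Lambda^t-\Sigma\|\le\zeta_t,\qquad |\bar z_x^t|\le C\zeta_t\quad(x\notin S).\tag{10}$$

We first derive crude bounds on $X^t$. By (9) and Lemma 2.2, $\|W^t\|\le CTn$ for $t\le T+1$. Hence $\|\mathcal P_\Omega X^t\|\le\|W^t\|/\eta+Cd\le CTd$. Each row of $X^{t+1}$ is an orthogonal projection of the same row of $X^t-W^t$, so $|X_i^{t+1}|^2=\langle X_i^t-W_i^t,X_i^{t+1}\rangle$. Therefore
$$|X_i^{t+1}|^2\le|X_i^t|^2+2\|W^t\|\,\|\mathcal P_\Omega X^{t+1}\| .\tag{11}$$
Summing gives $|a_i^t|\le|X_i^t|/\sqrt n\le CT^{3/2}\sqrt d$, and likewise for columns. Thus, for $t\le T+1$,
$$|z_x^t|\le d^{0.6}\ \text{ for all }x,\qquad |X^t_{ij}|\le d^2\ \text{ on }\Omega.\tag{12}$$

Put $\beta_t=\max_{j\sim w}|z_j^t|$, $g_t=\|X^t-\bar X^t\|_F/n$ and $y_x^t=|z_x^t-\bar z_x^t|$.

**Lemma 4.2.** *Let $t_0$ be large enough and $t_0\le t\le T+1$. If $\beta_s\le d^{0.1}$ for $t_0\le s<t$, then $g_t=o(1)$, and $y_x^t=o(1)$ uniformly over the vertices $x$ at distance two from $w$.*

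*Proof.* For a large constant $C_1$ define
$$Z_t=\{x:\ \mathrm{dist}(x,w)\ge2,\ \ \mathrm{dist}(x,S\setminus\{w\})>2L(t-t_0)\},$$
$$\phi_x=d^{-(\min\{\mathrm{dist}(x,w),L\}-1)/4},\qquad \chi_t=C_1^{t-t_0}2^{-L/2}.$$
Then $\chi_t=o(1)$ and $\chi_t\ge n^{-o(1)}$. Also $\phi_x\le\chi_t$ when $\mathrm{dist}(x,w)\ge L-1$. By Lemma 4.1(ii), $Z_t$ contains the vertices at distance two from $w$. It therefore suffices to prove
$$g_t\le\chi_t,\qquad y_x^t\le\phi_x+\chi_t\quad(x\in Z_t).$$
Both left sides vanish at $t_0$. Assume the bounds at time $t$, and assume $\beta_t\le d^{0.1}$.

*The global bound.* With $D=X-\bar X$ we have $Y-\bar Y=D-\theta(R_\emptyset E-R_S\bar E)$. Let $\mathcal B\supseteq S$ consist of the vertices outside $Z_t$ or within distance $L$ of $w$. The degree bound gives $|\mathcal B|\le n^{1-c_1+o(1)}$. Split $R_\emptyset E-R_S\bar E$ into three parts.

- On edges avoiding $\mathcal B$, the entries are $D_{ij}/p$ with $|D_{ij}|\le C\chi_t$. This part has operator norm at most $Cn\chi_t$.
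- On edges meeting $\mathcal B$, (12) bounds the contribution to the inner product with $D'$ by $n^{2-c_1+o(1)}$.
- Off $\Omega$, the entries are bounded and vanish unless they meet $S$. This part has Frobenius norm at most $Cn^{1-c_1/2}$.

Lemma 2.1, with $q(Y)\le1$ and $q(\bar Y)=o(1)$, gives $g_{t+1}^2\le C\chi_tg_{t+1}+n^{-c_1+o(1)}$. So $g_{t+1}\le C\chi_t$. In particular $X'$ is $o(1)$-close, and $\Lambda',\Gamma,\Gamma'$ differ from their barred versions by $O(\chi_t)$.

*The local bound.* Let $x\in Z_t$ have distance greater than $2L(t-t_0)+1$ from $S\setminus\{w\}$. By symmetry, say $x$ is a row $i$. Each neighbor of $i$ lies in $Z_t$ or is adjacent to $w$. Subtract the equations (2) for the two runs.

The repaired weights contribute $O(|S|/n)=O(\chi_t)$. A neighbor adjacent to $w$ exists only if $\mathrm{dist}(i,w)=2$. It is then unique, and by (12) it contributes $O(d^{0.1}d^{0.6}/d)=o(\phi_i)$. For the other neighbors, write
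$$E_{ij}\hat v_j'-\bar E_{ij}\bar v_j'=\bar v_j'\bar v_j^T(a_i-\bar a_i)+\bar v_j'\,a_i^T(\hat v_j-\bar v_j)+E_{ij}(\hat v_j'-\bar v_j').$$
By (10) and the induction hypothesis, $|E_{ij}|\le C\zeta_t$ and $\frac1d\sum_j\bar v_j'\bar v_j^T=G_i+O(\zeta_t)$. Also $|\hat v_j-\bar v_j|\le C(y_j+\chi_t)$, and the same holds with primes. Therefore
$$y_i'\le(\rho_0+C\zeta_t)y_i+\frac Cd\sum_jy_j+\frac{C\zeta_t}d\sum_jy_j'+C\chi_t+o(\phi_i),$$
where the sums run over the neighbors in $Z_t$.

In the tree about $w$, each vertex has only one neighbor closer to $w$. Hence $\frac1d\sum_j\phi_j\le Cd^{-1/4}\phi_i+C\chi_t$. For large $t_0$, the excess $m_x=(y_x'-\phi_x)_+$ thus satisfies
$$m_x\le C\chi_t+\tfrac12\max\{m_{x'}:\ x'\sim x,\ x'\in Z_t\}.$$
Starting from $x\in Z_{t+1}$, we can iterate this inequality $L$ times. By (12) we obtain $m_x\le2C\chi_t+2^{-L}d$. A large $C_1$ completes the induction. ∎

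### 4.2 Growth at the Unstable Row

Put $\alpha=a_w/\sqrt d$, $F=I-\theta G_w$, and $f_j=\alpha\cdot(v_j+\Sigma^{-1}z_j)$ for $j\sim w$. For families indexed by the neighbors of $w$, write $\langle f,g\rangle_w=\frac1d\sum_{j\sim w}f_j\cdot g_j$, with norm $\|\cdot\|_w$.

**Lemma 4.3.** *Let $t_0\le t\le T$. Suppose that $\beta_s\le d^{0.1}$ for $t_0\le s\le t$, and that $|\alpha_t|,\beta_t\le B_0$. Then $|\alpha'|\le2|\alpha|+C$, and with implied constants depending on $B_0$,*
$$z_j'=(I-\theta G_j)z_j-\theta f_j\Sigma^{-1}\alpha'+O(\zeta_t)\qquad(j\sim w),\tag{13}$$
$$\alpha'=\alpha-\frac\theta d\sum_{j\sim w}f_j\,(v_j+\Sigma^{-1}z_j')+O(\zeta_t),\tag{14}$$
$$z_w'=Fz_w+O(\zeta_t+\beta_t+\beta_{t+1})(1+|z_w|),\tag{15}$$
$$\theta\|f\|_w\le\sigma_k+O(\zeta_t).\tag{16}$$

*Proof.* By Lemma 4.2, $X$ and $X'$ are within $o(n)$ of $s_tX^*$ and $s_{t+1}X^*$. So (9) and Lemma 2.2 give $\|W^t\|,\|W^{t+1}\|\le Cn$. Since $|X_w|^2=(1+o(1))nd|\alpha|^2$, inequality (11) bounds $\alpha'$.

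By (1), (10) and Lemma 4.2, $\Lambda$ and $\Lambda'$ are $\Sigma+O(\zeta_t)$, and $\Delta_i,\Delta_i'=O(\zeta_t)$ at distance two from $w$. Hence $\hat v_j=v_j+\Sigma^{-1}z_j+O(\zeta_t)$ and $E_{wj}/\sqrt d=f_j+O(\zeta_t)$.

In (2) for column $j$, the rows other than $w$ contribute $-\theta G_jz_j+O(\zeta_t)$. Row $w$ contributes $-\theta(E_{wj}/\sqrt d)\Lambda'^{-T}\alpha'$. This proves (13) and shows that $\beta_{t+1}$ is bounded. Equation (2) for row $w$, divided by $\sqrt d$, gives (14). The same equation with $E_{wj}=z_w\cdot v_j+a_w\cdot\Delta_j$ and (1) gives (15).

Finally, row $w$ of $W^t$ has length $n(\theta\|f\|_w+O(\zeta_t))$, while
$$\|W^t\|\le\|X-X'\|+\sigma_{k+1}(Y^{t+1})\le\|X-X'\|+\sigma_k(X')\le n(\sigma_k+O(\zeta_t)).$$
This proves (16). ∎

**Proof of Theorem 1.1(b).** We choose a small $b>0$, then a small $\epsilon>0$, and then a large $t_0$.

*The linear phase.* Pick $\lambda\in[1+\gamma/4,1+3\gamma/4]$ at distance at least $\gamma/8k$ from the absolute value of every eigenvalue of $F$. The form $Q(z)=|Fz|^2-\lambda^2|z|^2$ satisfies
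$$Q(Fz)=\lambda^2Q(z)+|(F^2-\lambda^2I)z|^2\ge\lambda^2Q(z)+(\gamma/8k)^2|z|^2 .\tag{17}$$
Lemma 3.3 gives $z_w^{t_0}=-F^{t_0}\Sigma u_w+o(1)$. By Lemma 4.1(i),
$$Q(F^{t_0}\Sigma u_w)\ge C^{-1}(1+\gamma)^{2t_0}-C(1+3\gamma/4)^{2t_0}.$$
So for large $t_0$, using also (10), the following hold at $t=t_0$:
$$\beta_t\le b,\qquad |z_w^t|\ge1,\qquad Q(z_w^t)\ge0.\tag{18}$$

Suppose that (18) holds up to time $t$ and that $|\alpha_t|\le\epsilon$. Then (13) gives
$$\beta_{t+1}\le\rho_0\beta_t+C|\alpha_t||\alpha_{t+1}|+C\zeta_t\le b.\tag{19}$$
By (15), $z_w'=Fz_w+O(b)|z_w|$. For small $b$, (17) shows that (18) persists, and that $\lambda_1|z_w|\le|z_w'|\le C|z_w|$.

Consequently there is a first time $\tau\ge t_0$ with $|\alpha_{\tau+1}|>\epsilon$. It satisfies $\tau\to\infty$ and $\tau\le t_0+T/2$. Up to this time $|\alpha_t||\alpha_{t+1}|\le C\epsilon^2$, so iterating the first inequality in (19) bounds $\beta$. We obtain
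$$\beta_\tau,\ \beta_{\tau+1}\le C\epsilon^2+o(1),\qquad |\alpha_\tau|\le|\alpha_{\tau+1}|/\lambda_1+o(1).\tag{20}$$

*The nonlinear phase.* Fix an integer $K$. By induction using Lemma 4.3, $\alpha_t$ and $\beta_t$ stay bounded for $\tau\le t\le\tau+K+2$. The errors in (13), (14) and (16) are $o(1)$ at these times.

For two states $(\alpha,(z_j)_{j\sim w})$ and $(\alpha',(z_j')_{j\sim w})$, with associated families $f$ and $f'$, define the symmetric function
$$\Phi=\tfrac12|\alpha-\alpha'|^2+\theta\langle f,f'\rangle_w+\Pi,\qquad \Pi=\tfrac12\|z\|_w^2+\tfrac12\|z'\|_w^2-\frac1d\sum_{j\sim w}z_j^T(I-\theta G_j)z_j' .$$
No neighbor of $w$ is in $S$, so $\Pi$ lies between $\frac{1-\rho_0}2(\|z\|_w^2+\|z'\|_w^2)$ and $\|z\|_w^2+\|z'\|_w^2$. Let $\Phi_t$ and $\Pi_t$ be the values at the states of times $t$ and $t+1$.

Fix the first state to be that of time $t$. Then $\Phi$ is a quadratic polynomial in the second state, with quadratic part
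$$\tfrac12|\alpha'|^2+\tfrac12\|z'\|_w^2+\frac\theta d\sum_{j\sim w}f_j\,\alpha'^T\Sigma^{-1}z_j' .$$
By (16) this part is positive semidefinite up to $o(1)$. By (13) and (14), the gradient is $o(1)$ at the state of time $t+1$. Comparing with the state of time $t-1$ and using symmetry gives $\Phi_t\le\Phi_{t-1}+o(1)$.

Taking the inner product of (14) with $\alpha'$ gives
$$\Phi_t=\tfrac12\big(|\alpha_t|^2-|\alpha_{t+1}|^2\big)+\Pi_t+o(1).\tag{21}$$
By (20), $\Phi_\tau\le-\frac12(1-\lambda_1^{-2})\epsilon^2+C\epsilon^4+o(1)$. So for small $\epsilon$ there is $\iota>0$, independent of $K$, with $\Phi_t\le-\iota$ for $\tau\le t\le\tau+K$. At each of these times (21) gives
$$|\alpha_{t+1}|^2\ge|\alpha_t|^2+\iota .\tag{22}$$

On the other hand, the definition of $\Phi$ gives $\Pi_t+\iota\le\theta\|f\|_w\|f'\|_w$. By (16), both $\theta\|f\|_w$ and $\theta\|f'\|_w$ are at most $2$. Hence $\|f\|_w\ge\iota/2$ and $\Pi_t\le4/\theta$. Now (13) and $\sigma_1=1$ yield
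$$\theta\|f\|_w|\alpha'|\le\|z\|_w+\|z'\|_w+o(1)\le C,$$
with $C$ independent of $K$. Thus $|\alpha_{t+1}|\le C/\iota$, which contradicts (22) when $K>C^2/\iota^3$.

So w.h.p. (9) is false. By Lemma 2.2, $N_t\ge\sqrt{2M}-k$ for every $t\ge T+2$. Since $M$ is arbitrary, $\|X^*\|_F\le\sqrt k\,n$ and $T=O(\log\log n)$, the theorem follows. ∎

## 5 Sampling Thresholds for Matrix Completion

It remains to estimate $\rho(\Omega)$ when $d=c\log n$. We also use one simple observation. If $\mathcal P_\Omega X^*$ vanishes on a row, then by induction that row is zero in every $Y^t$ and $X^t$.

**Proof of Theorem 1.2.** Orthogonal transformations preserve the spectra of the $G_w$, so we may ignore them. For a unit vector $\xi$ and real $s$,
$$\frac1d\log\mathbb E\,e^{sd\,\xi^TG_i\xi}=\frac1d\sum_j\log\big(1+p(e^{s(\xi\cdot v_j)^2}-1)\big)\ \longrightarrow\ \psi_\xi(s):=\int(e^{s(\xi\cdot v)^2}-1)\,d\nu ,$$
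and likewise for columns. The limit is finite and smooth, with $\psi_\xi'(0)=1$. By Jensen's inequality $\psi'_\xi(s)\ge e^s$ for $s\ge0$. So the maximum defining $I_\nu(x)$ is attained in $[0,\log x]$, and $I_\nu$ is continuous and positive on $(1,\infty)$.

For $x>1$, the Gärtner–Ellis theorem gives
$$\Pr[\xi^TG_w\xi\ge x]=\exp\Big(-d\max_{s\ge0}\{sx-\psi_\xi(s)\}+o(d)\Big).$$
Use the minimizing $\xi$ for a lower bound, and arbitrarily fine finite nets of the sphere for an upper bound. This yields
$$\Pr[\lambda_{\max}(G_w)\ge x]=n^{-cI_\nu(x)+o(1)} .$$
If $cI_\nu(2/\theta)<1$, independence of the rows shows that $\rho(\Omega)\ge1+\gamma$ w.h.p. for some $\gamma>0$, and Theorem 1.1(b) applies. If $cI_\nu(2/\theta)>1$, a union bound gives $\theta\lambda_{\max}(G_w)\le2-\gamma$ for all $w$, w.h.p., for some $\gamma>0$.

Suppose next that $c>1$. Since $\nu$ gives no mass to proper subspaces, $\psi_\xi(-s)$ decreases to $-1$ as $s\to\infty$, uniformly in $\xi$ by Dini's theorem. We have
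$$\Pr[\xi^TG_w\xi\le2\gamma]\le\exp\big(d(2s\gamma+\psi_\xi(-s)+o(1))\big).$$
This is $o(1/n)$ if we take $s$ large and then $\gamma$ small. A finite net and the bound $\|G_w\|\le C$ give $\lambda_{\min}(G_w)\ge\gamma$ for all $w$, w.h.p. So Theorem 1.1(a) applies when $c>c^*$.

Finally, suppose that $c<1$. At least $n/\mu$ rows of $X^*$ are nonzero. Each is unobserved with probability $n^{-c+o(1)}$, independently. W.h.p. one of them stays zero in every iterate. ∎

**Proof of Corollary 1.3.** Take the sphere of radius $\sqrt k$. By the law of large numbers, $L^TL/n$ and $R^TR/n$ tend to $I$. So almost surely the incoherence and condition number tend to $1$, and the profile $\nu$ is uniform on that sphere. Its moments are
$$\int(\xi\cdot v)^{2m}d\nu=(2m-1)!!\prod_{l=0}^{m-1}\frac k{k+2l},$$
which increase with $k$ to the Gaussian moments. Thus $\psi_\xi(s)$ increases to $(1-2s)^{-1/2}-1$ for $0\le s<1/2$, and to infinity for $s\ge1/2$. The maximum over $[0,\log x]$ therefore decreases to
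$$\max_{0\le s<1/2}\{sx+1-(1-2s)^{-1/2}\}=I_\infty(x).$$
The function $I_\infty$ is increasing, and $I_\infty(\sqrt{27})=1$. ∎

**Proof of Theorem 1.4.** Since $h(x)\to1$ as $x\to0$, inequality (3) and a union bound give $\rho(\Omega)\le1-\gamma$ w.h.p. above the stated threshold. Theorem 1.1(a) applies.

For the converse, let $X^*$ be proportional to a matrix with $k$ diagonal all-ones blocks of size $m=\lceil n/\mu k\rceil$, padded with zeros. If $\mu=1$, take $n$ divisible by $k$. This matrix is $\mu$-incoherent with $\kappa=1$. The first diagonal entry of $G_i$ has the law of $\mathrm{Bin}(m,p)/mp$. It exceeds $x>1$ with probability $n^{-ch(x)/\mu k+o(1)}$, independently over rows.

If $c<\mu k/h(2/\theta)$, Theorem 1.1(b) applies. If $c<\mu k$, then w.h.p. some nonzero row has no sample inside its block, and that row stays zero. ∎

## 6 Computational Issues and Related Work

The step size has a direct cost in samples, shown in Table 1. Within the range proposed in [14], the smallest step needs about 5% more samples than the worst-case optimum. The step $1/p$ needs about 2.6 times the optimum.

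| $\theta$ | Worst case | Spherical, $k=1$ | Spherical, limit $k\to\infty$ |
|---|---|---|---|
| $1$ | $2.59\,\mu k$ | $2.59$ | $9.08$ |
| $3/4$ | $1.05\,\mu k$ | $1.05$ | $3.95$ |
| $2/e$ | $\mu k$ | $1$ | $3.76$ |
| $2/\sqrt{27}$ | $\mu k$ | $1$ | $1$ |

*Table 1: The threshold value of $np/\log n$ for SVP with step size $\theta/p$.*

The closest earlier result is the convergence theorem of Ding and Chen [5], quoted in the introduction. Jain and Netrapalli [9] had analyzed SVP with fresh samples in each iteration. Vu and Raich [16] describe the local convergence rate of projected gradient descent through its linearization at the solution. Theorem 1.1 reduces the stability test to $k\times k$ matrices and shows that it governs the whole trajectory from zero, in both directions.

For other algorithms, Hariri [7] and Yan et al. [17] proved that trace-norm minimization succeeds with $O(\mu kn\log n)$ entries; the constant in [7] is $2^{38}$. Cai, Lu and You [3] came within a logarithmic factor of this order with nonconvex methods, and Hariri [8] attained it. These results allow $\mu$, $k$ and $\kappa$ to grow, which ours do not. When the three parameters are bounded, Theorem 1.4 obtains the optimal leading constant with unmodified SVP.

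Several tools come from elsewhere. Lemma 3.3 is a leave-one-out argument in the manner of [5, 12], and the self-bounding step (6) follows an idea used for eigenvectors by Abbe et al. [1]. Spectral-gap estimates such as (5) appear in Bhojanapalli and Jain [2]. Lemma 2.1 is a form of the prox-regularity of the rank constraint [11]. The two-step energy in Lemma 2.2 adapts a device from the theory of symmetric threshold networks [6, 13].

## 7 Conclusion and Future Work

For bounded rank, incoherence and condition number, the success of SVP is decided by a stability test on each row and column. The test gives an exact sampling threshold and identifies $2/(ep)$ as the largest step size that is optimal in the worst case.

Our results are asymptotic, with slowly decaying error terms. We ran no experiments and do not claim to predict the fitted value $1.28$ at the sizes tested in [14]. Gaussian factors are also not covered, since their incoherence grows like $\log n$. Their heaviest rows have length of order $\sqrt d$, which is the nonlinear scale of Section 4.2. Whether their threshold is still given by $I_\infty$ remains open. Other questions are the width of the critical window and the threshold when $k$ grows with $n$.
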